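# Topological Multiplier Rules with First and Second-Order Approximations in Nonsmooth Vector Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a Lagrange multiplier rule for minimizing a continuous mapping $f:\mathbb R^n\to\mathbb R^p$, $p\ge2$, over an arbitrary closed set. The only derivative required is a closed, convex, line-free first-order approximation at the solution itself. The rule uses a cohomological normal cone of index $p-2$. For two objectives this is the Mordukhovich cone, and for every $p\ge3$ the index cannot be lowered. In normed spaces we also find the strongest necessary condition that convex first or second-order approximations, with bounded second-order part, can give for mappings continuous off the solution. For the Pareto order, this condition encodes every extension problem for maps of finite complexes. For that order, compact convex approximations and semialgebraic data with rational coefficients, it is decidable when $p\le3$ and undecidable for every $p\ge4$.

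**Key Words.** First and second-order approximations, weak efficiency, firm efficiency, multiplier rules, normal cones, local cohomology.

**AMS Classification.** 90C29, 90C46, 49J52, 55S36.

## 1. Introduction

Consider the problem

$$\text{Min } f(x),\quad\text{s.t. } x\in S, \tag{1.1}$$

where $f:X\to Y$ acts between normed spaces, $S\subseteq X$ is closed and $Y$ is ordered by a convex cone $C$. Khanh and Tuan [1] studied (1.1) through the approximations of [2, 3]. These derivatives describe $f$ relative to one point and impose nothing on its oscillation nearby. The necessary conditions of [1] treat one tangent direction at a time, so the multiplier and the element of the approximation both change with the direction. We address two questions that this leaves. When does a single multiplier work on a nonconvex set? What is the strongest necessary condition that approximations can give?

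Known multiplier rules are mainly of two kinds. Variational rules allow any closed set, but use derivatives of $f$ built from all nearby points; see [4, 5], and [6] for recent directional versions. Fixed-point rules accept derivatives at a single point, but replace $S$ by a convex approximating cone [7, 8]. Sussmann asked whether the two kinds can be combined. Bressan [9] showed that the natural combination is false: a Clarke cone to one closed set in $\mathbb R^4$ and a Boltyanskii cone to another can be strongly transversal while the sets meet only at the origin.

Our main result, Theorem 3.1, gives a combination that is valid. In finite dimensions there is a scale of normal cones $N^0\subseteq N^1\subseteq\cdots$, starting with the Mordukhovich cone. At a weakly efficient point $x_0$ of a continuous mapping with $p\ge2$ components and a compact convex approximation $A$, we obtain

$$-M^T\lambda\in N^{p-2}(S,x_0)\quad\text{for some } M\in A,\ \lambda\in C^*\setminus\{0\}.$$

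Equality constraints and line-free unbounded approximations are also covered. Theorem 3.5 shows that the index $p-2$ is sharp for every $p\ge3$. The cones $N^k$ are a variant of the truncated microsupports of Kashiwara, Monteiro Fernandes and Schapira [10]. We know of no earlier multiplier rule that uses them.

Theorem 4.1 answers the second question for convex approximations with bounded second-order part and mappings continuous off $x_0$. The directional multiplier must vary continuously, and nothing more can be deduced. In the semialgebraic Pareto case with compact convex approximations, this condition can be checked by an algorithm exactly when $p\le3$ (Theorem 4.5). The negative half rests on the undecidability of the extension problem, proved in [11].

Section 2 introduces the normal cones. Section 3 contains the multiplier rule and its sharpness. Section 4 treats the best possible conditions of first and second order.

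Throughout, the reference point is $x_0=0\in S$ and $f(0)=0$. We write $C^*$ for the positive polar cone, ri for the relative interior, $A_\infty$ for the recession cone and $\mathbb B(x,r)$ for an open ball. Finite-dimensional spaces are Euclidean. We put $t_+=\max\{t,0\}$ and $\mathbf 1=(1,\dots,1)$. For a nonzero vector $a\ge0$, $\operatorname{nor}(a)=a/\sum_i a_i$.

## 2. Preliminaries

**Definition 2.1** [2, 3].

(i) A nonempty set $A$ of continuous linear mappings is a first-order approximation of $f$ at $0$ if $d(f(x),A(x))=o(\|x\|)$, where $A(x)=\{Mx:M\in A\}$.

(ii) A pair $(A,B)$, with $B$ a nonempty set of continuous bilinear mappings, is a second-order approximation if in addition $d(f(x),A(x)+B(x,x))=o(\|x\|^2)$.

**Definition 2.2** (see [1]). We write $0\in\mathrm{LWE}(f,S)$, local weak efficiency, if $f(x)\notin-\operatorname{int}C$ for all $x\in S$ near $0$. We write $0\in\mathrm{LFE}(m,f,S)$, local firm efficiency of order $m$, if $d(f(x),-C)\ge\alpha\|x\|^m$ for some $\alpha>0$ and all $x\in S$ near $0$.

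For the rest of this section $X=\mathbb R^n$. Cohomology is sheaf (Čech) cohomology with integer coefficients. We use the following standard properties [12, 13]: homotopy invariance, excision, the exact sequence of a triple, the Mayer–Vietoris sequence, the Milnor sequence of an increasing open union, and the Leray spectral sequence with compact supports. We also use tautness: the cohomology of a compact pair is the direct limit over its open neighborhoods. For open sets $U_0\subseteq U_1$ of $\mathbb R^n$, put $H_S^j(U_1,U_0)=H^j(S\cap U_1,S\cap U_0)$.

**Definition 2.3** (compare [10]). Let $x\in S$, and let $\varphi$ be of class $C^1$ near $x$ with $\varphi(x)=0$. Put

$$\mathcal M^j(\varphi,x)=\varinjlim_{V\ni x}H_S^j(V,V\cap\{\varphi<0\}).$$

The cone $\widehat N^k(S,x)$ consists of the vectors $-\nabla\varphi(x)$ such that $\mathcal M^j(\varphi,x)\ne0$ for some $j\le k$. The *normal cone of index $k$* is the closed cone

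$$N^k(S,0)=\widehat N^0(S,0)\ \cup\ \limsup_{x\to0,\ x\in S\setminus\{0\}}\widehat N^k(S,x).$$

**Remark 2.4.** We have $\mathcal M^0(\varphi,x)\neq0$ exactly when $x$ is a local minimizer of $\varphi$ on $S$. Hence $\widehat N^0$ is the Fréchet normal cone [5, Theorem 6.11], and $N^0$ is the Mordukhovich cone. The cone $N^k$ also admits gradients at saddle points of Morse index at most $k$.

**Lemma 2.5.** *Let $x,\varphi$ be as in Definition 2.3. Let $Q$ be a relatively closed subset, possibly empty, of an open neighborhood $V_0$ of $x$ in $S$. Assume that*

(a) *each point of $Q$ has arbitrarily small open neighborhoods $V$ in $S$ with $H^j(V,V\setminus Q)=0$ for $j\le k$;*

(b) *for some $c,\tau_0>0$ there is a continuous $\Phi:(V_0\setminus Q)\times[0,\tau_0]\to S\setminus Q$ with*

$$\|\Phi(x',\tau)-x'\|\le\tau/c,\qquad \varphi(\Phi(x',\tau))\le\varphi(x')-c\tau.$$

*Then $\mathcal M^j(\varphi,x)=0$ for $j\le k$.*

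**Proof.** For open $V\subseteq V_0$ put $V^-=V\cap\{\varphi<0\}$, and consider the exact sequence

$$H^j(V,V^-\cup(V\setminus Q))\to H^j(V,V^-)\to H^j(V\setminus Q,V^-\setminus Q).$$

By (a), the local cohomology sheaves with support in $Q$ vanish in degrees $j\le k$. So does cohomology with support in any closed subset of $Q$. Hence the first group is zero and the second arrow is injective.

Given $V\ni x$, choose first $\tau$ and then a neighborhood $V'$ of $x$ small. Then $\Phi$ deforms $V'\setminus Q$, inside $V\setminus Q$, into $V^-$, and it does not increase $\varphi$. Every class in the third group therefore restricts to zero on $V'$. By injectivity for $V'$, the same holds for the second group. □

**Proposition 2.6.**

(i) *If $S$ is convex, every $N^k(S,0)$ is the normal cone of convex analysis.*

(ii) *Let $S=\mathbb R^m\times L^q$, where $L=\{(a,b)\in\mathbb R_+^2:ab=0\}$. If $\xi=(\xi_0,a_1,b_1,\dots,a_q,b_q)\in N^k(S,0)$, then $\xi_0=0$, $a_ib_i\ge0$ for all $i$, and at most $k$ indices satisfy $a_i>0$ and $b_i>0$.*

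**Proof.** For a vector $\xi$ violating the conclusion, we give a motion of bounded speed along which $\langle\xi,\cdot\rangle$ grows at a rate bounded away from zero. Lemma 2.5 then applies whenever $x$ is near $0$ and $-\nabla\varphi(x)$ is near $\xi$, so $\xi\notin N^k(S,0)$.

(i) Move towards a point $y\in S$ with $\langle\xi,y\rangle>0$, and take $Q=\emptyset$. The opposite inclusion follows from Remark 2.4.

(ii) Parametrize the $i$th copy of $L$ by $((\sigma_i)_+,(-\sigma_i)_+)$. This identifies $S$ with $\mathbb R^{m+q}$. If $\xi_0\ne0$, translate along $\xi_0$. If $a_ib_i<0$, translate $\sigma_i$ in the direction of the sign of $a_i$. If $a_i,b_i>0$ for all $i$ in a set $J$ of $k+1$ indices, let $Q=\{\sigma_J=0\}$, which has codimension $k+1$, and move $\sigma_J$ radially outwards. □

The next lemma passes from local to global vanishing. It is a truncated form of the propagation theorem in [13, Section 5.2], and the induction on the degree is in the spirit of [10]. An open set $U$ is called *$\Gamma$-open* if $U+\Gamma\subseteq U$.

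**Lemma 2.7.** *Let $\Omega\subseteq\mathbb R^n$ be open, and let $\Theta$ be an open cone disjoint from $\widehat N^k(S,x)$ for all $x\in S\cap\Omega$. Let $\Gamma$ be a pointed closed convex cone with nonempty interior and $\Gamma^*\setminus\{0\}\subseteq\Theta$. If $U_0\subseteq U_1$ are $\Gamma$-open and $U_1\setminus U_0$ is relatively compact in $\Omega$, then $H^j_S(U_1,U_0)=0$ for $j\le k$.*

**Proof.** We use induction on $j$, for all such $\Gamma$ at once. Negative degrees are trivial.

Let $c\in H_S^j(U_1,U_0)$. Consider the $\Gamma$-open sets $U$ between $U_0$ and $U_1$ for which $c$ restricts to zero in $H_S^j(U,U_0)$. The groups of degree $j-1$ vanish. By the Mayer–Vietoris and Milnor sequences, this family is therefore closed under finite unions and increasing countable unions. By the Lindelöf property it has a largest member $U$. Suppose $U\ne U_1$.

A ray starting in $U_1\setminus U$ with direction in $\Gamma\setminus\{0\}$ stays in $U_1$ and eventually enters $U_0$. So $U_1$ contains a boundary point of $U$. Choose $y\in U$ so close to it that $\rho=d(y,\mathbb R^n\setminus U)$ is attained at some $x_1\in U_1\setminus U$. Put

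$$\varphi=d(\cdot,y+\Gamma)-\rho,\qquad V=\{\varphi<0\}=\mathbb B(y,\rho)+\Gamma\subseteq U.$$

On the compact set $(x_1+\Gamma)\setminus U$, maximize a linear functional that is positive on $\Gamma\setminus\{0\}$. A maximizer $x$ satisfies

$$x\in U_1\cap\operatorname{bd}V,\qquad (x+\Gamma)\setminus U=\{x\}. \tag{2.1}$$

Near $x$ the function $\varphi$ is $C^1$, and $-\nabla\varphi(x)$ is a unit vector of $\Gamma^*$. Also $x\in\Omega$.

Choose a cone $\Gamma'$ satisfying the same assumptions as $\Gamma$, with $\Gamma'\setminus\{0\}\subseteq\operatorname{int}\Gamma$. Put $V_\eta=V\cup(\mathbb B(x,\eta)+\Gamma')$. Since $x+\operatorname{int}\Gamma\subseteq V$, the sets $V_\eta\setminus V$ form a base of neighborhoods of $x$ in $\mathbb R^n\setminus V$. In particular $V_\eta\subseteq U_1$ for small $\eta$. By excision,

$$\varinjlim_{\eta\to0}H_S^j(V_\eta,V)=0. \tag{2.2}$$

Indeed, this limit is $\mathcal M^j(\varphi,x)$ if $x\in S$, and is trivially zero otherwise.

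Lift $c$ to $c'\in H_S^j(U_1,U)$. For small $\eta$, the induction hypothesis for $\Gamma'$ gives $H_S^{j-1}(V_\eta\cap U,V)=0$. Hence the map

$$H_S^j(V_\eta\cup U,U)\cong H_S^j(V_\eta,V_\eta\cap U)\to H_S^j(V_\eta,V)$$

is injective. By (2.2), $c'$ and hence $c$ vanish on $V_\eta\cup U$ for some $\eta$. By (2.1) and the boundedness of $U_1\setminus U$, this set contains $U\cup(\mathbb B(x,\eta')+\Gamma)$ for small $\eta'$. This contradicts the maximality of $U$. Thus $U=U_1$ and $c=0$. □

## 3. First-order multiplier rule for problem (1.1)

**Theorem 3.1.** *Let $S\subseteq\mathbb R^n$ be closed, let $C\subseteq\mathbb R^p$ be a closed convex cone that is not a linear subspace, and put $k=\max\{p-2,0\}$. Assume that $f$ is continuous on $S\setminus\{0\}$ near $0$ and has a closed convex first-order approximation $A$ at $0$ containing no line. If*

$$f(x)\notin-\operatorname{ri}C\quad\text{for all }x\in S\text{ near }0, \tag{3.1}$$

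*then*

$$\exists\lambda\in C^*\setminus\{0\},\ \exists M\in A\cup(A_\infty\setminus\{0\}),\qquad -M^T\lambda\in N^k(S,0).$$

**Proof.** We suppose that no multiplier exists and sweep a $k$-dimensional slice through the set of candidate multipliers. Lemma 2.7 will show that a certain cohomology class survives the sweep, although it must vanish at the end.

*Step 1. Normalization.* Since $A$ contains no line, there is an affine function $\ell$ with $\ell(M)\ge1+\|M\|$ on $A$. The set $K=\operatorname{cl}\{M/\ell(M):M\in A\}$ is compact and convex. Each of its elements is a positive multiple of an element of $A\cup(A_\infty\setminus\{0\})$. So it suffices to find $M$ in $K$.

Let $\Lambda$ be the set of unit vectors in $C^*$, and put

$$h(x,\lambda)=\max_{M\in K}\langle\lambda,Mx\rangle,\qquad \Xi=\{-M^T\lambda:M\in K,\ \lambda\in\Lambda\}.$$

Suppose that the compact set $\Xi$ misses $N^k(S,0)$. Then there are $\varepsilon,r>0$ such that the closed $5\varepsilon$-neighborhood of $\Xi$ misses

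$$N^k(S,0)\quad\text{and}\quad \widehat N^k(S,x)\ \text{ for all }x\in S,\ 0<\|x\|\le r. \tag{3.2}$$

*Step 2. A continuous multiplier.* Fix $e\in\operatorname{ri}C$. By (3.1), $y(x)=f(x)+\|x\|^2e\notin-C$ for small $x\in S\setminus\{0\}$. The projection of $y(x)$ onto $C^*$ is therefore nonzero. Dividing it by its norm gives a continuous $\lambda(x)\in\Lambda$ with $\langle\lambda(x),y(x)\rangle>0$. By Definition 2.1 and $\ell\ge1$, after decreasing $r$ we have

$$h(x,\lambda(x))>-\varepsilon\|x\|\qquad(x\in S,\ 0<\|x\|\le r). \tag{3.3}$$

The cone $C^*$ is the sum of a subspace and a nonzero pointed cone orthogonal to it. Hence $\Lambda$ is homeomorphic to a closed ball of dimension at most $k+1$. Let $D=[0,1]^k$ and choose an embedding $\iota:\Lambda\to(0,1)^{k+1}$. By Tietze's theorem there is a continuous $\mu:D\times[0,1]\to\Lambda$ such that $\mu\circ\iota$ is the identity and $\mu$ has a constant value $\mu_0$ on $D\times\{0\}$. Choose an integer $m\ge1$ such that

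$$|h(x,\mu(u,t))-h(x,\mu(u,t'))|\le\varepsilon\|x\|\quad\text{whenever }|t-t'|\le1/m. \tag{3.4}$$

Put $t_i=i/m$ and $r_i=3^{i-m}r$ for $0\le i\le m$.

*Step 3. Sublevel sets.* The origin does not locally minimize the convex function $h(\cdot,\mu_0)+3\varepsilon\|\cdot\|$ on $S$. Otherwise the negative of one of its subgradients at $0$ would lie in $N^0(S,0)$ by [5, Theorem 8.15], contrary to (3.2). So there are $\bar x\in S$ and $\delta>0$ with

$$\|\bar x\|\le r_0,\qquad h(\bar x,\mu_0)+3\varepsilon\|\bar x\|+\delta\le0.$$

Define

$$\beta_i(x,u)=h(x,\mu(u,t_i))+3\varepsilon\|x\|+\delta\qquad(0\le i\le m),$$

$$\alpha_i(x,u)=\beta_i(x,u)-\varepsilon\min\{\|x\|,(2r_{i-1}-\|x\|)_+\}\qquad(1\le i\le m).$$

Inside $\{(x,u)\in S\times D:\|x\|\le r_i\}$ consider the compact sets $F_i=\{\beta_i\le0\}$ and $G_i=\{\alpha_i\le0\}$. Denote by $\partial F_i$ and $\partial G_i$ their parts over the boundary of $D$; these are empty if $k=0$.

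We have $\{\bar x\}\times D\subseteq F_0$, and $x\ne0$ on $G_i$. By (3.4), $F_{i-1}\cup F_i\subseteq G_i$ and

$$h(x,\mu(u,t))<-\varepsilon\|x\|\qquad((x,u)\in G_i,\ t_{i-1}\le t\le t_i). \tag{3.5}$$

*Step 4. The restriction $H^k(G_i,\partial G_i)\to H^k(F_i,\partial F_i)$ is injective.* Its kernel is the image of $H_c^k(G_i\setminus(F_i\cup\partial G_i))$. By the Leray spectral sequence for the projection to $D$, it suffices to show that each fiber of $G_i\setminus F_i$ has $H_c^j=0$ for $j\le k$.

Fix $u$ and write $\alpha=\alpha_i(\cdot,u)$, $\beta=\beta_i(\cdot,u)$ and $\nu=\mu(u,t_i)$. The functions $\alpha$ and $\beta$ agree for $\|x\|\ge2r_i/3$. By tautness and excision, the group of the fiber is therefore

$$\varinjlim_{\eta\to0^+}H_S^j(\{\alpha<\eta\},\{\beta<\eta\}). \tag{3.6}$$

Both sets in (3.6) are $\Gamma$-open for

$$\Gamma=\{v:h(v,\nu)+4\varepsilon\|v\|\le0\}.$$

The cone $\Gamma^*$ is generated by the closed $4\varepsilon$-neighborhood of $-K^T\nu$, a convex body that misses $0$. So $\Gamma$ is pointed and has nonempty interior. For $\eta<\delta$, the difference of the two sets is relatively compact in $\Omega=\{0<\|x\|<r\}$. Let $\Theta$ be the open cone generated by the open $5\varepsilon$-neighborhood of $\Xi$. By (3.2), Lemma 2.7 applies, and (3.6) vanishes for $j\le k$.

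*Step 5. The contradiction.* Let $R=\{0\}\times[0,\infty)\subseteq\mathbb R^k\times\mathbb R$, and let $\omega$ generate

$$H^k(\mathbb R^{k+1}\setminus\{0\},\ \mathbb R^{k+1}\setminus R)\cong\mathbb Z.$$

Put $\Psi_t(x,u)=\iota(\lambda(x))-(u,t)$. For $t_{i-1}\le t\le t_i$ this map has no zero on $G_i$, since a zero would give $\mu(u,t)=\lambda(x)$, contrary to (3.3) and (3.5). It sends $\partial G_i$ off $R$, because $\iota$ takes values in the open cube.

We claim that $\Psi_{t_i}^*\omega\ne0$ in $H^k(F_i,\partial F_i)$ for every $i$. For $i=0$, the map $\Psi_0$ sends $\{\bar x\}\times D$ isometrically onto a horizontal cube that crosses $R\setminus\{0\}$ at an interior point. So the class is nonzero already on this subset.

Suppose that the claim holds for $i-1$. Then $\Psi_{t_{i-1}}^*\omega$ is nonzero on $(G_i,\partial G_i)$, since its restriction to $(F_{i-1},\partial F_{i-1})$ is nonzero. By homotopy it equals $\Psi_{t_i}^*\omega$ on $(G_i,\partial G_i)$. Step 4 gives the claim for $i$.

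However, the last coordinate of $\Psi_1$ is negative. So $\Psi_1$ avoids $R$ and $\Psi_1^*\omega=0$, contradicting the claim for $i=m$. □

**Remark 3.2.** If $\operatorname{int}C\ne\emptyset$, then (3.1) means $0\in\mathrm{LWE}(f,S)$. The choice $C=\mathbb R_+^q\times\{0\}$ gives a Fritz John rule for programs with continuous inequality and equality constraints in addition to $x\in S$. In that case $p$ counts the objectives, the active inequalities and the equations.

Remark 2.4 and Proposition 2.6 give the following special cases.

**Corollary 3.3.** *Under the assumptions of Theorem 3.1, including (3.1), its pair $(\lambda,M)$ has the following properties.*

(i) *If $p\le2$, then $-M^T\lambda$ is a Mordukhovich normal to $S$ at $0$.*

(ii) *If $S=\mathbb R^m\times L^q$ and $p\ge2$, then $-M^T\lambda=(0,a_1,b_1,\dots,a_q,b_q)$ with all $a_ib_i\ge0$, and at most $p-2$ pairs have both entries positive.*

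Part (ii) is C-stationarity with a bound on the biactive index of [14]. For $p=2$ it is M-stationarity.

**Example 3.4.** Let $S=L\times\mathbb R\subseteq\mathbb R^3$, $C=\mathbb R_+^2$ and $A=\{M_t:0\le t\le1\}$, where

$$M_tx=(x_2-x_1-tx_3,\ x_1-x_2-(1-t)x_3).$$

Let $f(x)=M_{t(x)}x$ for any continuous $t(\cdot)$ with values in $[0,1]$, possibly nowhere differentiable. We have

$$-M_t^T\lambda=(\lambda_1-\lambda_2,\ \lambda_2-\lambda_1,\ t\lambda_1+(1-t)\lambda_2).$$

By Proposition 2.6, this vector is normal to $S$ only if $\lambda_1=\lambda_2=0$. Hence $0\notin\mathrm{LWE}(f,S)$.

On the other hand, $\lambda=(1,0)$ with $M_0$ is a multiplier on the piece $x_1=0$ of $S$. Likewise $\lambda=(0,1)$ with $M_1$ is a multiplier on the piece $x_2=0$. So with this approximation, neither [1, Theorem 3.3] nor a multiplier rule on a convex subcone of $S$ rejects the origin.

Continuity is essential here. Taking $t=0$ where $x_1=0$ and $t=1$ elsewhere makes the origin weakly efficient.

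The next construction develops the classical circle with a moving gap, a continuous multifunction without continuous selections. For $p=3$, compare [9].

**Theorem 3.5.** *Let $p\ge3$, and let $C\subseteq\mathbb R^p$ be a pointed closed convex cone with nonempty interior. There are a closed semialgebraic cone $S\subseteq\mathbb R^{2p-1}$ and a Lipschitz mapping $f$ with a compact convex first-order approximation $A$ such that $0\in\mathrm{LFE}(1,f,S)$, but*

$$-M^T\lambda\notin N^{p-3}(S,0)\quad\text{for all }M\in A,\ \lambda\ne0.$$

**Proof.** After a linear change of coordinates, $C\subseteq\{(a,b)\in\mathbb R\times\mathbb R^{p-1}:\|b\|\le a\}$. Write $x=(z,y)$, with $z=(s,u)\in\mathbb R\times\mathbb R^{p-1}$ and $y\in\mathbb R^{p-1}$. For $z\ne0$ put

$$t(z)=(2s-\|u\|)(2\|u\|-s)/\|z\|^2.$$

Then $t\le1/2$. The inequality $t\ge0$ implies $s>0$ and $u\ne0$, and $0$ is a regular value of $t$. Define

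$$E=\{\|y\|=\|z\|\},\qquad O=\Big\{x\in E\setminus\{0\}:\ t(z)>0,\ \Big\|\frac y{\|y\|}-\frac u{\|u\|}\Big\|<t(z)\Big\},$$

and let $S=E\setminus O$.

For $x\ne0$ put $\theta(x)=y/\max\{\|y\|,\|z\|\}$. If $x\in S\setminus\{0\}$ and $s\ge0$, then $u\ne s\theta(x)$, since equality would put $x$ in $O$. By compactness and homogeneity, there is $c>0$ with $\|u-s\theta(x)\|\ge2c\|z\|$ at all such points. Define

$$M_\theta x=(-cs,\ u-s\theta),\qquad A=\{M_\theta:\|\theta\|\le1\},\qquad f(x)=M_{\theta(x)}x.$$

The mapping $f$ is positively homogeneous and Lipschitz, and $f(x)\notin-C$ on $S\setminus\{0\}$. Hence $0\in\mathrm{LFE}(1,f,S)$.

Each $M_\theta$ is an invertible function of $z$ alone. So it remains to show that $(\xi,0)\notin N^{p-3}(S,0)$ for every unit vector $\xi\in\mathbb R^p$. The cone $S$ projects onto the whole $z$-space, so $(\xi,0)\notin\widehat N^0(S,0)$. By homogeneity and compactness, it now suffices to fix $\bar x\in S\setminus\{0\}$ and to exclude vectors near $(\xi,0)$ from $\widehat N^{p-3}(S,x)$ for $x$ near $\bar x$.

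Near $\bar x$, the manifold $E$ has smooth coordinates $(z,w)$ with $w\in\mathbb R^{p-2}$. If $\bar x\notin\operatorname{cl}O$, apply Lemma 2.5 with $Q=\emptyset$ and the motion $(z+\tau\xi,w)$.

If $\bar x\in\operatorname{cl}O$, take for $w$ azimuthal coordinates of $y/\|y\|$ centered at $u/\|u\|$, scaled so that $\|w\|$ is the chordal distance. Locally $S=\{\|w\|\ge t(z)\}$. Let $Q=S\cap\{w=0\}$.

Each point of $Q$ has small contractible neighborhoods $V$ for which $V\setminus Q$ is homotopy equivalent to the sphere of dimension $p-3$. This is clear where $t<0$. Where $t=0$, use $t$ as a coordinate and take the product of a ball with $\{|t|<\rho,\ t\le\|w\|<\rho\}$. Thus assumption (a) of Lemma 2.5 holds with $k=p-3$.

Let $\kappa$ be a local Lipschitz constant of $t$. The motion

$$(z+\tau\xi,\ w+\kappa\tau w/\|w\|)$$

preserves $S\setminus Q$. In the original variables its velocity is bounded and has $z$-component $\xi$. So assumption (b) holds whenever $-\nabla\varphi(x)$ is near $(\xi,0)$. □

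## 4. Best possible first and second-order conditions for problem (1.1)

### 4(a). General case

Let $X$ and $Y$ be normed spaces, $C\ne Y$ and $e\in\operatorname{int}C$. The set $\Delta=\{\lambda\in C^*:\langle\lambda,e\rangle=1\}$ is convex and bounded.

*Data of order* $m\in\{1,2\}$ consist of the closed set $S$, a nonempty convex set $A$ of continuous linear mappings, and a nonempty bounded convex set $B$ of continuous bilinear mappings. For $m=1$ we take $B=\{0\}$. Put

$$h(x,\lambda)=\sup\{\langle\lambda,Mx+N(x,x)\rangle:M\in A,\ N\in B\}.$$

A mapping $f$ *fits* the data if it is continuous on a punctured neighborhood of $0$ and has the approximation $A$ (for $m=1$) or $(A,B)$ (for $m=2$). The data are *admissible* if $0\in\mathrm{LWE}(f,S)$ for some such $f$. They are *firmly admissible* if $0\in\mathrm{LFE}(m,f,S)$ for some such $f$.

Admissibility is the strongest necessary condition that can be stated in terms of the data, since it implies every other one.

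**Theorem 4.1.** *The data are admissible if and only if there is a norm-continuous $\lambda(\cdot)$, defined on $S\setminus\{0\}$ near $0$ and with values in $\Delta$, such that*

$$\liminf_{x\to0,\ x\in S\setminus\{0\}}\frac{h(x,\lambda(x))}{\|x\|^m}\ge0. \tag{4.1}$$

*They are firmly admissible if and only if this holds with strict inequality.*

**Proof.** Let $\sigma(y)=\max_{\lambda\in\Delta}\langle\lambda,y\rangle$. By separation, $y\notin-\operatorname{int}C$ if and only if $\sigma(y)\ge0$. Moreover, $\sigma(y)_+$ lies between two positive constant multiples of $d(y,-C)$.

Let $f$ fit the data. Each point near $0$, other than $0$, has a neighborhood on which some fixed $\lambda\in\Delta$ satisfies

$$\langle\lambda,f(x)\rangle>\sigma(f(x))-\|x\|^{m+1}.$$

A locally finite partition of unity gives a continuous $\lambda(\cdot)$ satisfying the same inequality. Then $h(x,\lambda(x))\ge\sigma(f(x))-o(\|x\|^m)$. This proves necessity in both assertions.

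Conversely, let (4.1) hold. Choose a continuous function $\kappa$ with $h(x,\lambda(x))>\kappa(\|x\|)\|x\|^m$ for small $x\in S\setminus\{0\}$. In the weak case we can take $\kappa(r)\to0$ as $r\to0$, and in the strict case a positive constant.

The inequality

$$\langle\lambda(x),Mx+N(x,x)\rangle>\kappa(\|x\|)\|x\|^m$$

has locally constant solutions $(M,N)\in A\times B$ on $S\setminus\{0\}$ near $0$. On the open set $X\setminus S$ take any pair. A partition of unity gives $(M(x),N(x))\in A\times B$, continuous on a punctured neighborhood of $0$ and satisfying the inequality on $S$. The mapping

$$f(x)=M(x)x+N(x)(x,x)+(-\kappa(\|x\|))_+\|x\|^me$$

fits the data, and $\sigma(f(x))\ge\kappa(\|x\|)_+\|x\|^m$ on $S$ near $0$. □

**Remark 4.2.** If continuity is dropped for both $f$ and $\lambda$, the same proof works with pointwise choices. So the continuity of the directional multiplier is exactly the information that the continuity of $f$ adds.

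**Example 4.3.** Let $S=X=Y=\mathbb R^2$, $C=\mathbb R_+^2$, $e=\mathbf 1$, $A=\{0\}$ and $B=\{N_t:|t|\le1\}$, where

$$N_t(x,x)=(q_t(x)-\|x\|^2,\ -q_t(x)-\|x\|^2),\qquad q_t(x)=2(x_2^2-x_1^2)+4tx_1x_2.$$

Since $\max_t|q_t(x)|\ge2\|x\|^2$, the necessary conditions of [1, Theorem 4.1] hold. However, $h(x,\lambda)>-\|x\|^2$ forces $\lambda_1\ne\lambda_2$. It forces $\lambda_1<\lambda_2$ on the first axis and $\lambda_1>\lambda_2$ on the second. So no continuous $\lambda(\cdot)$ satisfies (4.1), and $0\notin\mathrm{LWE}(f,S)$ for every $f$ fitting these data.

### 4(b). Pareto case

Now let $X=\mathbb R^n$, $C=\mathbb R_+^p$ and $e=\mathbf 1$, so that $\Delta$ is the standard simplex.

**Theorem 4.4.** *Let $Z\subseteq W$ be finite simplicial complexes with $W\neq\emptyset$, let $P$ be a nonempty subcomplex of $\Delta$, and let $\phi:Z\to P$ be simplicial. One can effectively construct*

(i) *data of order 1, with $A$ a rational polytope and $S=\{x\in\mathbb R_+^n:x_ax_b=0\text{ for }(a,b)\in\mathcal E\}$ for a set $\mathcal E$ of index pairs;*

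(ii) *data of order 2, with $S=\mathbb R^n$, $A=\{0\}$ and $B$ a rational polytope,*

*such that both are firmly admissible if $\phi$ has a continuous extension $W\to P$, and neither is admissible otherwise.*

**Proof.** (i) Let $W'=(W\times\{0\})\cup(Z\times[0,1])$. Define $\ell:W'\to[0,1]^p$ to be zero on $W\times\{0\}$ and

$$\ell_i(z,t)=\min\{t,\ \max_j\phi_j(z)-\phi_i(z)\}\quad\text{on }Z\times[0,1].$$

Triangulate $W'$ so that $\ell$ is affine on simplices, and subdivide barycentrically. A set of vertices now spans a simplex exactly when its members are pairwise adjacent.

Place the vertices at the unit vectors of $\mathbb R^n$, and let $\mathcal E$ consist of the pairs of distinct nonadjacent vertices. Then $W'=S\cap\{\sum_a x_a=1\}$, and $\ell$ extends linearly to $\mathbb R^n$. Put $c=1/(4p^2)$. Let $A$ be the convex hull of the mappings

$$x\mapsto\Big(\sum_a x_a\Big)\big(\mathbf 1_\tau-(1-c)\mathbf 1\big)-\ell(x),$$

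where $\tau\subseteq\{1,\dots,p\}$ runs over the simplices of $P$ and $\mathbf 1_\tau$ is its indicator vector. For $\sum_a x_a=1$,

$$h(x,\lambda)=c-\min_{\tau}\sum_{i\notin\tau}\lambda_i-\langle\lambda,\ell(x)\rangle. \tag{4.2}$$

Suppose that the data are admissible. Theorem 4.1 and rescaling give a continuous $\lambda:W'\to\Delta$ with $h(x,\lambda(x))>-c$. Put $\theta=\operatorname{nor}\big((\lambda_i-\frac1{2p})_+\big)$. Both subtracted terms in (4.2) are less than $1/(2p^2)$.

The bound on the first term shows that $\theta$ maps $W'$ into $P$. The bound on the second shows that $\theta_i>0$ implies $\ell_i<1/p$. On $Z\times\{1\}$ this implies $\phi_i>0$. So $\theta(z,1)$ lies in the smallest simplex containing $\phi(z)$, and

$$\theta(\cdot,0)|_Z\simeq\theta(\cdot,1)\simeq\phi.$$

By the homotopy extension property, $\phi$ extends to $W$.

Conversely, let $\bar\phi$ be an extension. The point

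$$\phi^*(z)=\operatorname{nor}\big((\phi_i(z)-\max_j\phi_j(z)+c/2)_+\big)$$

lies in the smallest simplex containing $\phi(z)$. Define $\lambda=\bar\phi$ on $W\times\{0\}$. On the cylinder, pass linearly from $\phi$ to $\phi^*$ for $0\le t\le c/2$, and keep $\phi^*$ afterwards. Then $\lambda$ takes values in $P$ and $\langle\lambda,\ell\rangle\le c/2$. Hence

$$h(x,\lambda(x))\ge c/2\quad\text{on }W'. \tag{4.3}$$

Extending $\lambda$ constantly along rays gives firm admissibility by Theorem 4.1.

(ii) Write $v^2=(v_1^2,\dots,v_n^2)$ and $\delta=c/(8n)$. Let $B$ be the convex hull of the symmetric bilinear mappings with quadratic forms

$$M(v^2)\quad\text{and}\quad M(v^2)\pm(2/\delta)v_av_b\mathbf 1,$$

where $M$ belongs to the polytope in (i) and $(a,b)\in\mathcal E$. With an empty maximum read as zero, the function associated with these data is

$$h_2(v,\lambda)=h(v^2,\lambda)+(2/\delta)\max_{(a,b)\in\mathcal E}|v_av_b|.$$

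If these data are admissible, restrict a rescaled multiplier to the points $v=(\sqrt{x_a})$ with $x\in W'$. This gives $h>-c$ on $W'$, so $\phi$ extends as in (i).

Conversely, take $\lambda$ satisfying (4.3). Consider the closed set of unit vectors $v$ with $\max_{\mathcal E}|v_av_b|\le\delta$. There the point $\rho(v)=\operatorname{nor}((v_a^2-\delta)_+)$ belongs to $W'$, and $\|\rho(v)-v^2\|_1\le2n\delta=c/4$. Hence $h_2(v,\lambda(\rho(v)))\ge c/4$.

Extend $\lambda\circ\rho$ to the whole sphere by Tietze's theorem. At the remaining unit vectors, $h_2\ge(c-2)+2=c$ for every multiplier. Theorem 4.1 gives firm admissibility. □

**Theorem 4.5.** *Fix $p$ and $m\in\{1,2\}$. Consider data of order $m$, in any number of variables, with $A,B$ compact and convex and $S,A,B$ semialgebraic with rational coefficients. Admissibility is algorithmically decidable if $p\le3$. If $p\ge4$ it is undecidable, even for the data in Theorem 4.4.*

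**Proof.** Let $p\ge4$. By [11, Theorem 1.1(a)], no algorithm decides whether a simplicial map from a subcomplex of a finite complex into a fixed triangulated 2-sphere has a continuous extension. Send the vertices of one triangle of this sphere to $1,2,3$ and all other vertices to $4$. This is a simplicial map of degree $\pm1$, hence a homotopy equivalence, onto the boundary $P$ of a tetrahedron in $\Delta$. Composing with it does not change extendability. Theorem 4.4 now gives undecidability.

Let $p\le3$. By (4.1), repeating an objective does not change admissibility, so assume $p=3$.

*Reduction to a finite complex.* Put $S_r=\{x\in S:\|x\|=r\}$. For $\emptyset\ne I\subseteq\{1,2,3\}$ let

$$G_I(\varepsilon,r)=\Big\{x\in S_r:\ \max_{y\in A(x)+B(x,x)}\ \min_{i\in I}y_i\le-\varepsilon r^m\Big\}.$$

These sets are closed and increase with $I$. Call a continuous $\theta:S_r\to\Delta$ a *labelling* if $\prod_{i\in I}\theta_i=0$ on $G_I(\varepsilon,r)$ for every $I$.

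By Hardt's triviality theorem and the triangulation theorem [15, Chapter 5], the family $(S_r,(G_I(\varepsilon,r))_I)$ is topologically trivial over some region

$$\{(\varepsilon,r):0<\varepsilon<\varepsilon_0,\ 0<r<\varepsilon^q\}.$$

Its fiber is a finite complex $W$ with subcomplexes $W_I$. A semialgebraic trivialization exists with real algebraic coefficients. It can therefore be found by enumerating candidates and testing each by Tarski's procedure.

The data are admissible exactly when $(W,(W_I)_I)$ has a labelling. Indeed, suppose that $f$ fits the data and $0\in\mathrm{LWE}(f,S)$. For fixed $\varepsilon$ and small $r$, the map $\operatorname{nor}((f_i+\varepsilon r^m/2)_+)$ is a labelling.

Conversely, transport a labelling of $W$ along the curve $\varepsilon(r)=r^{1/(2q)}$. This gives a continuous $\theta$ on $S\setminus\{0\}$ near $0$. Taking for $I$ the support of $\theta(x)$ shows that $h(x,\theta(x))>-\varepsilon(\|x\|)\|x\|^m$. So (4.1) holds.

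*Deciding whether a labelling exists.* By Tietze's theorem it suffices to label $W_{\{1,2,3\}}$. There the values lie in the boundary of $\Delta$, which we identify with $\mathbb R/3\mathbb Z$, the vertices being the integer points. The constraints say that each closed simplex $\tau$ is mapped into a specified subcomplex $P_\tau$ of this circle.

Such a map exists if and only if there are integers $n_{\tau,a}$, indexed by the simplices $\tau$ and their vertices $a$, satisfying two conditions:

(a) for each face $\tau'$ of $\tau$, the difference $n_{\tau,a}-n_{\tau',a}$ is a multiple of $3$ independent of $a\in\tau'$;

(b) the interval $[\min_a n_{\tau,a},\max_a n_{\tau,a}]$ projects into $P_\tau$.

Given such integers, affine interpolation defines the map. Given the map, lift it to $\mathbb R$ on each simplex and take integer parts at the vertices. Then (a) holds, and so does (b), because each component of the preimage of $P_\tau$ is $\mathbb R$ or a closed interval with integer endpoints. The existence of such integers is a sentence of Presburger arithmetic, which is decidable. □

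**Example 4.6.** In Theorem 4.4, let $W$ be a 4-ball, $Z$ its boundary and $P$ the boundary of a tetrahedron. Let $\phi$ be a simplicial representative of the Hopf map. We obtain four objectives on a complementarity set. By (4.2), every $x\in W'$ has a multiplier with $h(x,\lambda)=c>0$, so [1, Theorem 3.3] is satisfied with a strict margin. Yet the origin is not weakly efficient for any continuous mapping with this approximation, because the Hopf map is not null-homotopic.
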